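# The diameter of the lot-sizing polytope with continuous start-up costs as a function of the demands

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the diameter of the single-item lot-sizing polytope with continuous start-up costs and unit capacity depends on the demands. Over all instances with $p$ periods, the largest diameter is known to lie between $p$ and $4p-2$. We keep the assumptions behind this bound: the first demand is positive, and cumulative demand stays strictly below cumulative capacity. We determine the diameter of every such instance up to an absolute constant factor, in terms of the total spare capacity $\sigma$ and a second explicit parameter. If every demand is smaller than the capacity, the diameter lies between $\lceil\sigma\rceil$ and $2\lceil\sigma\rceil+8$, whatever the length of the horizon. We deduce that the classical uncapacitated lot-sizing polytope with positive demands has diameter at most 6. Finally, we show that the largest diameter over all instances is $p+O(\sqrt p)$, which closes the known gap asymptotically.

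**Keywords** Lot-sizing · Continuous start-up · Diameter of polytopes · Polyhedral combinatorics

## 1 Introduction

This work deals with the graph of the lot-sizing polytope studied by Escalante et al. (2015). A machine of capacity 1 must meet demands $d_t\ge 0$ over the periods $T=\{1,\dots,p\}$, with $p\ge2$. It pays a *continuous start-up* whenever it is set up after a period in which it did not work at full capacity, as a fixed-speed water pump does. For a vector $v$ we write $v_{ij}=\sum_{t=i}^j v_t$. With production variables $x$, set-up variables $y\in\{0,1\}^p$ and start-up variables $a\in\{0,1\}^p$, the feasible solutions are given by

$$
\begin{aligned}
&0\le x_t\le y_t && t\in T, &&\text{(1a)}\\
&a_1=y_1, && &&\text{(1b)}\\
&a_{t+1}\ge y_{t+1}-x_t && t<p, &&\text{(1c)}\\
&x_{1t}\ge d_{1t} && t\in T. &&\text{(1d)}
\end{aligned}
$$

Let $P$ be their convex hull. As in that paper, we assume throughout that $d_1>0$ and that $d_{1t}<t$ for all $t\in T$. In particular, $y_1=a_1=1$. Two extreme points are *neighbors* if they span an edge of $P$, and $\operatorname{diam}(P)$ is the diameter of the resulting graph.

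Escalante et al. (2015) prove that $\operatorname{diam}(P)\le 4p-2$, and give an instance with very small demands as a lower bound of $p$ for the worst case. We ask *which feature of the demands determines the diameter of a given instance*. The face $x=y=\mathbf 1$ is always a cube of dimension $p-1$, so one might expect the diameter to be always of order $p$. This turns out to be false.

Two parameters give the answer. The first is the *spare capacity* $\sigma=p-d_{1p}$. To define the second, let
$$b_t=\min_{r\ge t}\,(r-d_{1r}),$$
which is the largest amount of capacity that can be left unused in periods $1,\dots,t$. We call *plateaus* the maximal intervals $I_1,I_2,\dots$ of $T$ on which $b$ is constant, and we denote by $\beta_1<\beta_2<\cdots$ the values of $b$ on them. Let $\rho$ be the least positive integer such that
$$\sum_{i\le j}\big(|I_i|-\rho\big)^+\le \rho\,\lfloor\beta_j\rfloor\qquad\text{for every plateau } I_j. \tag{2}$$
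If all demands are smaller than 1, the plateaus are singletons and $\rho=1$. We prove that
$$\max\{\lceil\sigma\rceil,\rho\}\;\le\;\operatorname{diam}(P)\;\le\;2\lceil\sigma\rceil+4\rho+6
\qquad\text{and}\qquad \operatorname{diam}(P)\le p+18\sqrt p .$$
The first pair of bounds determines the diameter of every instance within a factor of 12. The last bound shows that $p$ is asymptotically the true worst case.

Naddef (1989) proved that the diameter of a 0/1 polytope is at most its dimension, and Kleinschmidt and Onn (1992) and Del Pia and Michini (2016) treat lattice polytopes. For $P$, the lattice bounds grow with the denominators of the demands. We do borrow Naddef's idea of fixing one binary variable per step. Constant diameters are known for some 0/1 polytopes, such as the travelling salesman polytopes (Padberg and Rao 1974; Rispoli and Cosares 1998). In lot-sizing, Pereira and Wolsey (2001) give an adjacency test for the Wagner–Whitin polyhedron, an unbounded polyhedron associated with non-speculative costs. We know of no improvement on the bounds of Escalante et al. (2015), nor of an earlier constant bound for the uncapacitated polytope.

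Section 2 collects the tools we need on extreme points and edges. Section 3 proves the bounds in terms of $\sigma$ and $\rho$, and Sect. 4 applies them to particular demands. Section 5 deals with the worst case, and Sect. 6 lists open problems. The Appendix exhibits one of the long edges on which the upper bounds rely.

## 2 The combinatorial structure of $P$

### 2.1 Basic properties

For a point $w=(x,y,a)$ we always write $z=\mathbf 1-x$ for its unused capacity. Setting $b_0=0$, we have
$$b_1>0,\qquad b_p=\sigma,\qquad 0\le b_t-b_{t-1}\le 1\quad (t\in T). \tag{3}$$
A vector $x\in[0,1]^p$ satisfies (1d) if and only if $z$ belongs to
$$Z=\{z\in[0,1]^p:\ z_{1t}\le b_t\ \text{ for all } t\in T\}.$$
A period $t$ is *fractional* in $w$ if $0<x_t<1$, and *tight* if $x_{1t}=d_{1t}$. A tight period satisfies $z_{1t}=b_t$. The converse holds for the last period of a plateau, where $b_t=t-d_{1t}$. We let $U(w)=\{t:x_t<1\}$.

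**Theorem 1** (Escalante et al. 2015, Theorem 6) *A feasible solution is an extreme point of $P$ if and only if, for each fractional period $t$, there is a tight period $r\ge t$ that comes before the next fractional period, if there is one.*

This criterion involves only $x$, and the face $y=a=\mathbf 1$ is a copy of $Z$. Hence a feasible solution is an extreme point exactly when $z$ is a vertex of $Z$.

Let $\kappa$ be the least number of extreme points whose sets $U(w)$ cover $T$.

**Lemma 1** *We have $\rho\le\kappa\le2\rho$. If $d_t<1$ for all $t$, then $\kappa=1$.*

*Proof* An extreme point has at most one fractional period in each plateau. Indeed, a tight period $r$ forces $z_t=0$ for all later $t$ in the plateau of $r$. Therefore, in a cover by $\kappa$ extreme points, at least $(|I_i|-\kappa)^+$ periods of $I_i$ have $z_t=1$ in one of the points. Each point has at most $\lfloor\beta_j\rfloor$ such periods in $I_1\cup\dots\cup I_j$. Thus $\kappa$ satisfies (2), and $\rho\le\kappa$.

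For the upper bound we take $y=a=\mathbf 1$ and $\beta_0=0$. For $i=1,\dots,\rho$, put $z_t=\beta_j-\beta_{j-1}\in(0,1]$ at the $\min\{i,|I_j|\}$-th period of each plateau $I_j$, and $z_t=0$ elsewhere. The last period of every plateau is tight, so this is an extreme point. These $\rho$ points cover the first $\rho$ periods of each plateau. If all demands are smaller than 1, a single point covers $T$.

Deal the remaining periods cyclically, in increasing order, into $\rho$ sets. By (2), each set has at most $\lfloor\beta_j\rfloor$ elements in $I_1\cup\dots\cup I_j$. Its incidence vector is therefore a vertex of $Z$. □

### 2.2 Neighboring extreme points

The following standard observation supplies most of our edges. To maximize a list of linear functions *lexicographically* means to maximize the first one, then the second one over the optimal face, and so on.

**Lemma 2** *Let $\Phi$ be a face of $P$ and let $\xi$ be a binary variable such that the faces $\Phi_i=\Phi\cap\{\xi=i\}$, $i=0,1$, are nonempty. Let $E_i$ be the set of lexicographic maximizers over $\Phi_i$ of a given list of linear functions. If one of $E_0,E_1$ is a single point, then this point has a neighbor in the other.*

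*Proof* Append the coordinate functions to the list, so that the maximizers $w^0\in E_0$ and $w^1\in E_1$ become unique. Let $g_1,g_2,\dots$ be the extended list. For small $\varepsilon>0$, the point $w^i$ is the only maximizer of $g=\sum_j\varepsilon^jg_j$ over $\Phi_i$. Add to $g$ a multiple of $\xi$ that makes the values at $w^0$ and $w^1$ equal. Every extreme point of $\Phi$ lies in $\Phi_0\cup\Phi_1$, so the optimal face over $\Phi$ is the segment $[w^0,w^1]$. □

Using a function that exposes the current extreme point, one variable at a time, we obtain the following consequence.

**Corollary 1** *Let $\Phi'$ be a nonempty face obtained from a face $\Phi$ by prescribing the values of $k$ binary variables. Every extreme point of $\Phi$ is joined to $\Phi'$ by a path in $\Phi$ of length at most $k$.*

The next lemma is essentially Proposition 7 of Escalante et al. (2015).

**Lemma 3** *If $t$ is the last fractional period of an extreme point $w$, then raising $x_t$ to 1 gives a neighbor of $w$.*

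*Proof* Fix all the integral coordinates of $w$. For each fractional period before $t$, impose the equation $x_{1r}=d_{1r}$ given by Theorem 1, in which $r<t$. Only $x_t$ can vary in the resulting face, and the two points are its ends. □

**Definition 1** A *window* is an interval $W=\{l,\dots,m\}$ of periods with $m<p$. It defines the face
$$\Gamma_W=\{w\in P:\ y_{m+1}=1,\ \ a_t=0\text{ for } l<t\le m\}.$$
A point of $\Gamma_W$ is *locked* if $a_{m+1}=0$, and *released* if $a_{m+1}=1$.

A feasible solution in $\Gamma_W$ satisfies $x_t\le y_t\le x_{t-1}$ for $l<t\le m$. On $W$, its production therefore consists of some ones, then at most one fractional value, then some zeros. If it is locked, then $x_t=y_t=1$ on all of $W$. Thus the single variable $a_{m+1}$ can switch up to $|W|$ units of production.

## 3 Bounding the diameter of $P$ for general demands

### 3.1 The lower bound

An edge of $P$ may change almost all the coordinates, so counting differences gives no lower bound. We use instead the rank function of the polymatroid $Z$ (see Edmonds 1970),
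$$\varphi(A)=\max\Big\{\sum_{t\in A}z_t:\ z\in Z\Big\},\qquad A\subseteq T.$$
The maximum is attained by a vector supported in $A$. The function $\varphi$ is monotone, with $\varphi(\emptyset)=0$ and $\varphi(A\cup\{t\})\le\varphi(A)+1$. By (3), $\varphi(T)=\sigma$.

**Lemma 4** *If some $z\in Z$ supported in $A$ satisfies $z_{1s}=b_s$, then $\varphi(A\cup\{1,\dots,s\})=\varphi(A)$.*

*Proof* Let $z'\in Z$ be supported in $A\cup\{1,\dots,s\}$ and attain the maximum for this set. Define $z''$ by $z''_t=z_t$ for $t\le s$, and by $z''_{1t}=\max\{b_s,z'_{1t}\}$ for $t>s$. Since $z'_{1s}\le b_s$, we have $0\le z''_t\le z'_t$ for $t>s$. Hence $z''\in Z$ is supported in $A$, and $z''_{1p}\ge z'_{1p}$. □

The *marked periods* of $w$ are the elements of
$$M(w)=U(w)\cup\{t<p:\ a_{t+1}=0\}.$$

**Proposition 1** *Let $u$ and $v$ be neighbors, and let $N=M(v)\setminus M(u)$. Then*

(i) *$|N|\le1$ or $N\subseteq U(v)$;*

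(ii) *$\varphi(M(v))\le\varphi(M(u))+1$.*

*Proof* We use an exchange argument. Suppose that swapping the values of $u$ and $v$ on a set of coordinates, on at least one of which they differ, gives two feasible solutions $u'$ and $v'$. Since $u'+v'=u+v$, the point $u'$ lies on the edge $[u,v]$, and hence $u'=v$. So $u$ and $v$ agree outside the swapped set.

Write $u=(x,y,a)$ and $v=(\bar x,\bar y,\bar a)$. Both claims are clear if $|N|\le 1$, so assume that $|N|\ge2$. Each $t\in N$ has $x_t=1$, and $a_{t+1}=1$ if $t<p$. If some such $t$ had $\bar a_{t+1}=0$, we could swap this coordinate alone, which would give $N=\{t\}$. Hence $\bar a_{t+1}=1$ for all $t\in N\setminus\{p\}$. It follows that $N\subseteq U(v)$, which proves (i).

Let $t=\max N$. Let $j\le t$ be the least period such that
$$a_i=\bar a_i=0\quad\text{and}\quad \bar x_{i-1}<1\qquad\text{for all } j<i\le t,$$
and put $J=\{j,\dots,t\}$. By (1a) and (1c), going backwards from $t$, we get $x_i=y_i=1$ for all $i\in J$. Moreover, $J\setminus\{t\}\subseteq M(u)$.

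Swap $x_i$ and $y_i$ for all $i\in J$. If $\bar y_j=0$ and $a_j=1$, swap $a_j$ as well. The new points $u',v'$ satisfy (1a) and (1b). They satisfy (1c) inside $J$, where $a=\bar a=0$, and between $t$ and $t+1$, where $a_{t+1}=\bar a_{t+1}=1$. For the constraint between $j-1$ and $j$ there are three cases.

*Case 1* If $\bar y_j=1$, no variable of the constraint changes.

*Case 2* If $\bar y_j=0$ and $a_j=1$, then $u'$ has no set-up and $v'$ has a start-up in period $j$.

*Case 3* If $\bar y_j=0$ and $a_j=0$, then $u'$ has no set-up in period $j$. By the minimality of $j$, either $\bar a_j=1$ or $\bar x_{j-1}=1$, so $v'$ also satisfies the constraint.

The point $v'$ satisfies (1d), because it produces at least as much as $v$ in every period. If $u'$ also satisfied (1d), then $x$ and $\bar x$ would agree outside $J$. This would give $N\subseteq J\setminus M(u)=\{t\}$, a contradiction. So $u'$ violates (1d).

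Now start from $z=\mathbf 1-x$, which vanishes on $J$. Raise $z_t$ continuously to 1, then $z_{t-1}$, and so on down to $z_j$. The final vector dominates the unused capacity of $u'$, so it is not in $Z$. Stop at the last moment at which $z\in Z$, and let $z_i$ be the coordinate about to increase. Then $z_{1s}=b_s$ for some $s\ge i$, and $z_{i+1}=\dots=z_t=1$. If $s<t$, then (3) gives $z_{1t}=b_s+t-s\ge b_t$, so we may take $s\ge t$.

This vector $z$ is supported in $A=M(u)\cup\{t\}$, and $M(v)\subseteq A\cup\{1,\dots,s\}$. By Lemma 4,
$$\varphi(M(v))\le\varphi(A)\le\varphi(M(u))+1. \qquad □$$

**Theorem 2** *Every extreme point $w$ with $M(w)=T$ is at distance at least $\max\{\lceil\sigma\rceil,\kappa\}$ from $(\mathbf 1,\mathbf 1,\mathbf 1)$. In particular, $\operatorname{diam}(P)\ge\max\{\lceil\sigma\rceil,\rho\}$.*

*Proof* The point $(\mathbf 1,\mathbf 1,\mathbf 1)$ has no marked periods. Consider a path of length $n$ from it to $w$. By Proposition 1(ii), $n\ge\varphi(T)=\sigma$.

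The $n$ sets of newly marked periods cover $T$. By Proposition 1(i), each of them is contained in $U(v)$ for some extreme point $v$; for singletons this follows from Lemma 1. Hence $n\ge\kappa\ge\rho$.

Finally, $x=(1,\dots,1,(1-\sigma)^+)$, $y=\mathbf 1$, $a=(1,0,\dots,0)$ is an extreme point with all periods marked. □

### 3.2 The upper bound

We use a window near the end of the horizon that is just long enough to absorb all the spare capacity. Releasing it forces full production in all earlier periods, so many start-ups can be changed along one edge. Let $P^1$ be the face of $P$ defined by $x_p=1$.

**Proposition 2** $\operatorname{diam}(P^1)\le 2\lceil\sigma\rceil+2\kappa+2$.

*Proof* Let $k=\lceil b_{p-1}\rceil$, so that $1\le k\le\min\{\lceil\sigma\rceil,p-1\}$. Put $q=p-k$, $W=\{q,\dots,p-1\}$ and $\Phi=P^1\cap\Gamma_W$.

Define $z^*$ by $z^*_q=b_{p-1}-k+1\in(0,1]$, by $z^*_t=1$ for $q<t<p$, and by $z^*_t=0$ otherwise. For $t\in W$, (3) gives $z^*_{1t}=b_{p-1}-(p-1-t)\le b_t$. Thus $z^*\in Z$. For a binary vector $\alpha=(\alpha_2,\dots,\alpha_q)$, let $c(\alpha)$ be the feasible solution with

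- $x=\mathbf 1-z^*$;
- $y_t=a_t=0$ for $q<t<p$, and $y_t=1$ otherwise;
- $a_1=a_p=1$, and $a_t=\alpha_t$ for $2\le t\le q$.

Every feasible solution in $\Phi$ satisfies $z_{q,p-1}\le b_{p-1}$. Equality forces $z_t=0$ for $t<q$, and then $z=z^*$ by the shape of the production on $W$. Therefore the points $c(\alpha)$ are exactly the released feasible solutions of $\Phi$ with $z_{q,p-1}=b_{p-1}$ and $y_q=1$.

*Claim* Let $w=(x,y,a)$ be a locked extreme point of $\Phi$. If $\alpha_t=a_t$ for every $t\in\{2,\dots,q\}$ with $y_t\le x_{t-1}$, then $w$ and $c(\alpha)$ are neighbors.

We apply Lemma 2 to $\Phi$ and the variable $a_p$, with the following list:

1. the sum $z_{q,p-1}$;
2. the variable $y_q$;
3. a function of $z$ that exposes the vertex $\mathbf 1-x$ of $Z$;
4. a function of the set-up variables that exposes $y$ in the unit cube;
5. a function of $a_2,\dots,a_q$ that exposes $\alpha$ in the unit cube.

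On the released face, the first two functions leave the convex hull of the points $c(\cdot)$. The next two are constant there, and the last one selects $c(\alpha)$.

On the locked face, the first two functions are constant, and the next two select $x$ and $y$. A start-up variable of a period $t\in\{2,\dots,q\}$ is then forced to 1 if $y_t>x_{t-1}$. Otherwise it is free, and the last function sets it to $\alpha_t=a_t$. So the only maximizer is $w$. ◊

Next we show that any two points $c(\alpha)$ and $c(\alpha')$ are at distance at most $2\kappa$ in $\Phi$. Take $\kappa$ extreme points whose sets $U(\cdot)$ cover $T$. In each of them, set $z_t=0$ for $t\ge q$. Then increase $z$ in the last fractional period, if there is one, until it reaches 1 or that period or a later one becomes tight. By Theorem 1, this gives vertices $z^1,\dots,z^\kappa$ of $Z$. Their supports $U_1,\dots,U_\kappa$ have union $\{1,\dots,q-1\}$.

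Let $\alpha^0=\alpha$, and obtain $\alpha^i$ from $\alpha^{i-1}$ by setting entry $t$ to $\alpha'_t$ whenever $t-1\in U_i$. Then $\alpha^\kappa=\alpha'$. Consider the locked extreme point with $x=\mathbf 1-z^i$ and $y=\mathbf 1$ whose start-ups, for $2\le t\le q$, are $a_t=1$ if $t-1\in U_i$ and $a_t=\alpha^i_t$ otherwise. By the Claim, it is a neighbor of both $c(\alpha^{i-1})$ and $c(\alpha^i)$. This proves the bound $2\kappa$.

Finally, the locked face is obtained from $P^1$ by prescribing $a_{q+1}=\dots=a_p=0$. By Corollary 1 and the Claim, every extreme point of $P^1$ is within $k+1$ steps of some $c(\alpha)$. Hence $\operatorname{diam}(P^1)\le2(k+1)+2\kappa$. □

**Theorem 3** *For every instance,*
$$\max\{\lceil\sigma\rceil,\rho\}\le\operatorname{diam}(P)\le 2\lceil\sigma\rceil+2\kappa+6\le2\lceil\sigma\rceil+4\rho+6 .$$

*Proof* By Theorem 2, Proposition 2 and Lemma 1, it suffices to show that every extreme point is within two steps of $P^1$. If $0<x_p<1$, we use Lemma 3. If $x_p=0$, the face $y_p=0$ is nonempty, and Corollary 1 takes us to an extreme point $w$ of it in at most one step. Now apply Lemma 2 to $P$ and $y_p$, with the list formed by $x_p$ and a function exposing $w$. This gives a neighbor of $w$ in $P^1$. □

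## 4 The diameter of $P$ for particular demands

When no demand reaches the capacity, Lemma 1 gives $\kappa=1$, and only the spare capacity matters.

**Corollary 2** *If $d_t<1$ for all $t\in T$, then $\lceil\sigma\rceil\le\operatorname{diam}(P)\le2\lceil\sigma\rceil+8$.*

For a stationary demand $d_t=\delta\in(0,1)$, the diameter thus lies between $(1-\delta)p$ and $2(1-\delta)p+10$.

Consider next the high demands of Escalante et al. (2015, Sect. 4), where $d_t\le1$ for all $t$ and $\sigma<1$. Here $\rho$ is the length of the longest plateau, that is, one more than the longest run of consecutive demands equal to 1. The diameter is $\Theta(\rho)$. If no demand equals 1, it is bounded by an absolute constant.

The proof of Theorem 10 in that paper relates high demands to uncapacitated lot-sizing by complementing the production and reversing time. The same substitution gives a result on the classical polytope of Barany et al. (1984).

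**Corollary 3** *For demands $\delta_1,\dots,\delta_p>0$, the uncapacitated lot-sizing polytope*
$$\operatorname{conv}\{(X,Y)\in\mathbb R^p_+\times\{0,1\}^p:\ X_{1i}\ge\delta_{1i},\ X_i\le\delta_{1p}Y_i\ \ (i\in T),\ \ X_{1p}=\delta_{1p}\}$$
*has diameter at most 6.*

*Proof* Scale so that $\delta_{1p}<1$, and let $d_t=1-\delta_{p+1-t}$. Then $b_t=\delta_{p+1-t,p}<1$, so $y=\mathbf 1$ on $P$ and $\lceil\sigma\rceil=\kappa=1$. For $t<p$, set $X_{p+1-t}=1-x_t$ and $Y_{p+1-t}=a_{t+1}$. Set also $X_1=\delta_{1p}-X_{2p}$ and $Y_1=1$.

The constraints $z_{1t}\le b_t$ for $t<p$ become $X_{ip}\le\delta_{ip}$ for $i\ge2$, which are the demand constraints of the uncapacitated model. Constraint (1c) says that $X_i=0$ whenever $Y_i=0$. So the map is an affine bijection from $P^1$ onto the polytope above, and Proposition 2 applies. □

*Remark 1* The diameter need not be monotone in the spare capacity. Let $\sigma$ be an integer with $1\le\sigma<p$. Take $d_1=\frac12$, $d_p=p-\sigma-\frac12$, and all other demands equal to zero. Then $b_t=\min\{t-\frac12,\sigma\}$ and $\rho=\lceil(p-\sigma)/(\sigma+1)\rceil$. By Theorem 3, $\operatorname{diam}(P)=\Theta(\sigma+p/\sigma)$. This is of order $p$ at both ends of the range, and of order $\sqrt p$ when $\sigma$ is close to $\sqrt p$.

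## 5 The largest diameter over all demands

We first join the integral extreme points, and then show that every extreme point is close to an integral one.

### 5.1 Integral extreme points

**Proposition 3** *Any two integral extreme points of $P$ are at distance at most $p$.*

*Proof* We move the two points through integral feasible solutions, in stages $t=p,p-1,\dots,1$. After stage $t$ they will agree on $y_i$, $x_i$ and $a_{i+1}$ for all $i\ge t$, where $a_{p+1}$ is ignored.

The possible values $(0,0),(1,0),(1,1)$ of $(y_t,x_t)$ form a chain. At stage $t$ we may therefore name the points $w$ and $\bar w$ so that $y_t\le\bar y_t$ and $x_t\le\bar x_t$. The *main move* changes $w$ as follows:

- it replaces $(y_t,x_t)$ by $(\bar y_t,\bar x_t)$;
- it raises $a_t$ to 1 if (1c) requires it;
- if $t<p$ and $y_{t+1}=1$, it replaces $a_{t+1}$ by $\bar a_{t+1}$.

Production does not decrease, so the new point is feasible. If the move changes anything, it follows an edge, for the following reasons.

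- If $a_t$ changes, so does $y_t$, and $a_t=y_t-x_{t-1}$ holds before and after the move.
- If both $y_t$ and $x_t$ change, then $x_t=y_t$ holds before and after.
- If $a_{t+1}$ changes together with another coordinate, then $x_t=0$ before the move. So $a_{t+1}$ goes from 1 to 0, $x_t$ goes from 0 to 1, and $a_{t+1}=y_{t+1}-x_t$ holds before and after.

Fixing the unchanged coordinates and imposing these equations defines a face of dimension at most one that contains both points.

If $t<p$, $y_{t+1}=0$ and $a_{t+1}\ne\bar a_{t+1}$, we complete the stage with an *extra move* that changes only $a_{t+1}$. This move also follows an edge.

Charge the main move of stage $t$ to period $t$, and the extra move to period $t+1$. An extra move occurs only if both points had $y_{t+1}=0$ at the start of stage $t+1$. In that case both had $x_{t+1}=0$, and both had $a_{t+2}=1$ if $y_{t+2}=1$. So the main move of stage $t+1$ changed nothing. Every period is thus charged at most once. □

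### 5.2 Reaching an integral extreme point

Lemma 3 removes one fractional period per step. We do better by placing a window among the fractional periods and releasing it repeatedly.

**Lemma 5** *An extreme point with $n>81$ fractional periods is within $2\sqrt n+5$ steps of an extreme point with at most $n/2$ fractional periods.*

*Proof* Let $k=\lceil\sqrt n\,\rceil+1\le p-1$. Choose a window $W=\{l,\dots,m\}$ with $k$ periods that contains the $\lceil n/2\rceil$-th fractional period. There are at most $n/2$ fractional periods on each side of $W$.

For an extreme point $w$, let $\Phi(w)$ be the face obtained by fixing every integral $x_t$ with $t\notin W$ at its value in $w$. Moving inside $\Phi(w)$ creates no new fractional period outside $W$. The face $\Phi(w)$ contains a locked point of $\Gamma_W$: raise $x$ to 1 on $W$, take $y=\mathbf 1$, and take $a_t=0$ exactly for $l<t\le m+1$. By Corollary 1, we reach a locked extreme point in at most $k+1$ steps.

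Let now $w$ be a locked extreme point with fractional periods on both sides of $W$. Apply Lemma 2 to $\Phi(w)\cap\Gamma_W$ and $a_{m+1}$, with the list formed by $z_{lm}$ and a function exposing $w$. We get a released neighbor $\bar w$ that minimizes the production on $W$ among the released points of this face.

*Claim* Either $\bar w$ has no fractional period before $W$, or at least $k-1$ fractional periods of $w$ before $W$ are integral in $\bar w$.

Suppose that $\bar w$ has a fractional period before $W$, and let $i$ be the last one. We first show that $\bar x=0$ on $W$. Otherwise, let $t$ be the last period of $W$ with $\bar x_t>0$. Move a small amount of production from $t$ to $i$, and set $y_{t+1}=0$ if $t<m$. This gives a released feasible solution in the same face with less production on $W$, which is impossible.

If $i$ is the first fractional period of $\bar w$, let $s=0$. Otherwise, let $s<i$ be a tight period of $\bar w$ given by Theorem 1 for the fractional period preceding $i$. In both cases $\bar x_{1s}\le x_{1s}$, and $i$ is the only fractional period of $\bar w$ in $\{s+1,\dots,l-1\}$.

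Let $j$ be the first fractional period of $w$ after $W$, and let $s'\ge j$ be a tight period of $w$ given for $j$ by Theorem 1. Then $\bar x_{1s'}\ge x_{1s'}$, and therefore
$$\sum_{t=s+1}^{s'}(\bar x_t-x_t)\ge0 .$$
The window contributes $-k$ to this sum. Every other nonzero term belongs to a fractional period of $w$ and is smaller than 1. So $w$ has at least $k+1$ fractional periods in $\{s+1,\dots,s'\}$. Of these, only $j$ comes after $W$. All the others, except possibly $i$, are integral in $\bar w$. ◊

By Corollary 1, one more step inside $\Phi(\bar w)\cap\Gamma_W$ returns to a locked extreme point. We repeat this round of two steps until one side of $W$ has no fractional period. By the Claim, this takes at most $\lceil n/(2(k-1))\rceil\le\frac12\sqrt n+1$ rounds. The final point is integral on $W$ and on one side of it, so it has at most $n/2$ fractional periods. The number of steps is at most $k+1+\sqrt n+2\le2\sqrt n+5$. □

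**Theorem 4** *Every instance with $p$ periods satisfies*
$$\operatorname{diam}(P)\le\min\{2p+1,\ p+18\sqrt p\,\},$$
*and every instance with $d_{1p}<1$ satisfies $\operatorname{diam}(P)\ge p$. Hence the largest diameter over all instances with $p$ periods is $(1+o(1))p$.*

*Proof* We show by induction on $n$ that an extreme point with $n$ fractional periods is within $9\sqrt n$ steps of an integral one. For $n\le81$, Lemma 3 gives a path of length $n\le9\sqrt n$. For $n>81$, Lemma 5 gives a path of length at most
$$2\sqrt n+5+9\sqrt{n/2}\le\Big(2+\tfrac59+\tfrac9{\sqrt2}\Big)\sqrt n<9\sqrt n .$$
Together with Proposition 3, this yields $\operatorname{diam}(P)\le p+18\sqrt p$.

The face $y_p=1$, $a_2=\dots=a_p=0$ is a segment, in which only $x_p$ varies. By Corollary 1, every extreme point is within $p$ steps of it, so $\operatorname{diam}(P)\le2p+1$.

Finally, $d_{1p}<1$ means that $\lceil\sigma\rceil=p$, and Theorem 2 applies. □

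## 6 Conclusions and open problems

The diameter of $P$ is $\Theta(\sigma+\rho)$, and the horizon affects its order of magnitude only through these two parameters. It stays bounded along a sequence of instances exactly when both of them do. In the worst case it is $p+O(\sqrt p)$.

Several questions remain open. We know of no instance with diameter larger than $p$, so the term $18\sqrt p$ may be removable. For demands below the capacity, we have located the coefficient of $\sigma$ only between 1 and 2. We have not shown that the constant 6 in Corollary 3 is attained. Finally, our paths need not be monotone for a given objective function, and it would be interesting to know which parameters govern the monotone diameter.

## Appendix: An example

Take the instance $d=(0.8,0.7,0.8,0.9,0.9)$ from the Appendix of Escalante et al. (2015). Here $b=(0.2,0.5,0.7,0.8,0.9)$, $y=\mathbf 1$ on $P$, and $\dim P=9$. The window of Proposition 2 is $W=\{4\}$. By the Claim in its proof, the locked point
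$$x=(0.8,\,0.7,\,0.8,\,1,\,1),\qquad a=(1,1,1,1,0)$$
is a neighbor of all eight points
$$x=(1,\,1,\,1,\,0.2,\,1),\qquad a=(1,\alpha_2,\alpha_3,\alpha_4,1).$$

This can be checked against the list of facets in that Appendix. For $\alpha=\mathbf 0$, both points satisfy the inequalities labelled (17b), (15b), (13b), (9b), (4b), (3b), (5b) and (14b) with equality. In this order, the equations determine $x_5,x_4,x_1,x_2,x_3,a_4,a_3,a_2$ as functions of $a_5$. They therefore define an edge, and this edge changes all four free start-up variables at once.
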